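\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}_0}

\begin{document}

\title{Estimating reporting probabilities when the lag structure is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bracher (2019) showed that an underreported Poisson INAR(1) process is equivalent to a continuum of INAR($\infty$) models with other reporting probabilities. We study what can be learned if the latent counts are only assumed to form a stationary Markov chain of finite order. For dependent data satisfying a mild support condition, at most countably many reporting probabilities remain, and within two large nonparametric classes only one. Given an upper bound $p$ on the order and a positive lower bound on the reporting probability, we construct a confidence set that is valid in finite samples for all transition laws. If the true chain has order $k$, light tails and regular transitions, and reporting is incomplete, the accuracy of this set after $T$ observations is $T^{-1/(2\lfloor p/k\rfloor)+o(1)}$, and no valid confidence set has a better exponent. For a Poisson INAR(1) process the optimal exponent is thus $1/(2p)$.
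\end{abstract}

\section{Introduction}

Let $\{X_t\}$ be a series of true case counts, of which only
\begin{equation}
Y_t=q\circ X_t \label{eq:obs}
\end{equation}
is observed. Here $\circ$ denotes binomial thinning: each case is reported independently with probability $q\in(0,1]$. Fern\'andez-Fontelo et al.\ \cite{FF} estimate reporting probabilities from a single series by taking the latent process to be Poisson INAR(1),
\begin{equation}
X_t=\alpha\circ X_{t-1}+W_t,\qquad W_t\stackrel{\text{iid}}{\sim}\text{Poisson}(\lambda),\quad 0<\alpha<1. \label{eq:inar}
\end{equation}
Bracher \cite{B} showed that every reporting probability in $[q,1]$ produces the same observed law when combined with a suitable INAR($\infty$) process. So the estimate rests on assumptions about the latent process. Model \eqref{eq:inar} makes several at once: Poisson innovations, a linear conditional mean and a single lag. Which of them are needed, and what does it cost to be unsure about the number of lags?

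Later work on underreported counts has used parametric models. Bracher and Held \cite{BH} find that second-order properties do not determine $q$ in endemic-epidemic models, while Slater and Bebeziqi \cite{SB} recover it from the moments of a linear Poisson autoregression. In this note the transition law and the order of the latent chain are both unknown.

Our main result determines the cost of an uncertain lag structure. Suppose the true chain has order $k$ and satisfies the regularity and tail conditions of Section 2, as \eqref{eq:inar} does, and let $q<1$. Then no other reporting probability is compatible with any Markov chain of any finite order. But an analyst who allows for all chains of order up to $p$ can locate $q$ only to within $T^{-1/(2\lfloor p/k\rfloor)+o(1)}$. This accuracy is attained, given any positive lower bound on $q$. We also show that for dependent data, under a support condition, a continuum of equivalent models as in \cite{B} always requires infinite memory.

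The closest nonparametric results concern first-order hidden chains. They use rank or injectivity conditions \cite{AHL,HS}, of which condition (i) below is an instance, or additive noise \cite{GLL}. The question of when a function of a Markov chain is again Markov goes back to \cite{BR}, see also \cite{GL}, and it arises for Gaussian noise in \cite{GLL}. Slower rates caused by an overstated order are known for finite mixtures \cite{C,HK}. We are not aware of earlier results of this kind for reporting probabilities.

\section{Underreporting and finite memory}

Call a process, or a law on $\N^n$, \emph{$p$-Markov} if each value is conditionally independent of the earlier ones given the preceding $p$. The \emph{order} is the least such $p$. For a stationary observed process $Y$ put
\[
Q_p=\{u\in(0,1]:\ Y\text{ has the law of }u\circ X'\text{ for some stationary $p$-Markov }X'\},\qquad Q=\bigcup_{p\ge0}Q_p .
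\]
Thus $Q$ contains the reporting probabilities compatible with finite memory. Thinning is injective on laws, so each $u\in Q$ determines its latent law. The support condition mentioned above is
\begin{equation}
\Pr(Y_1\ge m,\dots,Y_n\ge m)>0\ \text{ for all $n$, whenever }\Pr(Y_1\ge m)>0. \label{eq:runs}
\end{equation}

For a chain of order $k\ge1$ write $P(b\mid x_1,\dots,x_k)$ for the transition probabilities, with the oldest lag first, and put $P_m(b)=P(b\mid m,0,\dots,0)$. The chain is \emph{positive} if its state space $E$ is $\{0,\dots,S\}$ or $\N$ and all transition probabilities are positive. We use the following conditions on a positive stationary chain.
\begin{itemize}
\item[(i)] The laws $P_m$ are linearly independent: if $\sum_{m\in E}|c_m|<\infty$ and $\sum_m c_mP_m=0$, then $c=0$.
\item[(ii)] $P(b\mid x)\propto\omega(b)\,\theta(x)^b$ for some positive functions $\omega$ on $E$ and $\theta$ on $E^k$.
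\item[(iii)] $\E c^{X_0}<\infty$ for every $c>0$.
\item[(iv)] There is a constant $C$ such that raising one of the $k+1$ arguments of $P(b\mid x)$ by one multiplies it by at most $C^{1+m}$, where $m$ is the largest argument.
\end{itemize}
Generating functions show that (i) holds for the INAR($k$) models of Du and Li \cite{DL} with innovations of full support. It also holds for Poisson and negative binomial autoregressions (with fixed size parameter) whose mean is strictly monotone in the oldest lag. Condition (ii) covers Poisson, negative binomial and binomial autoregressions with an \emph{arbitrary} regression function, and all positive binary chains. Conditions (iii) and (iv) hold for \eqref{eq:inar}, for all positive chains with bounded counts, and for Poisson autoregressions whose mean is bounded away from $0$ and $\infty$.

To define the confidence set, write $|x|=x_1+\dots+x_n$ and
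\[
K_u(y\mid x)=\prod_{i=1}^n\binom{x_i}{y_i}u^{y_i}(1-u)^{x_i-y_i},\qquad K_u\mu(y)=\sum_xK_u(y\mid x)\mu(x).
\]
Fix an order bound $p\ge1$, a lower limit $\delta>0$ for $q$ and an error probability $\varrho\in(0,1/2)$. Let $n=2p+1$, and let $\hat\nu$ be the empirical law of the $N=T-n+1$ windows $(Y_t,\dots,Y_{t+n-1})$. Set
\begin{equation}
\mathcal C_T=\Big\{u\in[\delta,1]:\ \|\hat\nu-K_u\mu\|_2\le \frac{2n\,\delta^{-n/2}}{\sqrt{\varrho N}}\ \text{ for some $p$-Markov law $\mu$ on }\N^n\Big\}. \label{eq:cs}
\end{equation}
The following statements are proved in the Appendix.

\begin{enumerate}
\item[(A)] \emph{Finite memory excludes a continuum.} Let $Y$ be stationary, not i.i.d., and satisfy \eqref{eq:runs}. Then $Q_p\cap[\delta,1]$ is finite for all $p$ and all $\delta>0$, so $Q$ is at most countable. If $Y$ is bounded, $Q$ is finite. Conversely, every non-empty finite subset of $(0,1]$ equals $Q$ for some bounded $Y$ of this kind.

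\item[(B)] \emph{Uniqueness.} Let $Y=q\circ X$, where $X$ is a positive stationary chain of order $k\ge1$.
\begin{enumerate}
\item[1.] Under (i), $q=\max Q$. Under (i) and (iii), $Q=\{q\}$.
\item[2.] In the class of all positive stationary chains, of any order $k\ge1$, that satisfy (i) or (ii), the law of $Y$ determines $q$ and the law of $X$.
\end{enumerate}

\item[(C)] \emph{The optimal rate.} Let $Y=q\circ X$ with $q\in[\delta,1]$.
\begin{enumerate}
\item[1.] For every time-homogeneous $p$-Markov chain $X$, every initial law and every $T\ge n$, we have $\Pr(q\in\mathcal C_T)\ge1-\varrho$.
\item[2.] Let $X$ be a positive stationary chain of order $k\in\{1,\dots,p\}$ satisfying (i) and (iii), and put $j=\lfloor p/k\rfloor$. For every $\varepsilon>0$,
\[
\Pr\big(|u-q|\le T^{-1/(2j)+\varepsilon}\text{ for all }u\in\mathcal C_T\big)\to1 .
\]
\item[3.] Suppose in addition that (iv) holds and $q<1$. Let $\mathcal C_T'$ be any confidence set with coverage at least $1-\varrho$ for all stationary $p$-Markov chains and all reporting probabilities in $[\delta,1]$. For every $\varepsilon>0$,
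\[
\liminf_{T\to\infty}\ \Pr\big(\operatorname{diam}\mathcal C_T'\ge T^{-1/(2j)-\varepsilon}\big)\ge1-2\varrho .
\]
\end{enumerate}
\end{enumerate}

The last part of (A) shows that (B) needs some condition beyond the Markov property. In (B1) and (C), conditions (i), (iii) and (iv) concern only the true chain, and the competing chains are unrestricted. The lower bound (C3) holds at each such true chain, so it is not a worst-case statement.

Some bound on the order is indispensable. For $u\ge q$, any $T$ consecutive values of $(q/u)\circ X$ have the law of $T$ values of a stationary $(T-1)$-Markov chain. A confidence set valid for all finite orders therefore contains each $u\in[q,1]$ with probability at least $1-\varrho$, even when $Q=\{q\}$.

Condition (iii) excludes linear Poisson and negative binomial autoregressions. For these we obtain identifiability and coverage, but we do not claim the rate. Without tail restrictions, inverting a thinning with $q<1/2$ is itself ill-posed \cite{PSW}.

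\section{Application to the human papillomavirus example}

For the weekly human papillomavirus counts from Girona analysed in \cite{FF}, Bracher \cite{B} works with \eqref{eq:obs}--\eqref{eq:inar} and $\alpha=0.52$, $\lambda=1.62$, $q=0.33$. We take this model as the truth. The chain is positive and has Poisson marginals, which gives (iii). The generating function of $P_m$ is $(1-\alpha+\alpha z)^me^{\lambda(z-1)}$, which gives (i). Condition (iv) follows from
\[
P_{m+1}(b)\le\Big(1+\frac b\lambda\Big)P_m(b),\qquad P_m(b+1)\le\Big(\lambda+\frac{m\alpha}{1-\alpha}\Big)P_m(b).
\]

By (B), $Q=\{0.33\}$. An analyst who assumed only a stationary chain of finite order would therefore identify the same reporting probability as one who assumed \eqref{eq:inar}. By (C), however, a precision $h$ requires $h^{-2p+o(1)}$ observations if $p$ lags are allowed.

The equivalent models in \cite{B} make this exponent plausible. The one with reporting probability $u$ has coefficient $\alpha(1-s)(\alpha s)^{i-1}$ at lag $i$, where $s=1-q/u$. For $u=0.5$ the first four coefficients are $0.343$, $0.061$, $0.011$ and $0.002$. The coefficients beyond lag $p$ are of order $(u-q)^p$, and they must be detected against noise of order $T^{-1/2}$.

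It is noted in \cite{B} that transmission may extend over two to three months. Allowing $p=9$ weekly lags already lowers the exponent from $1/2$ to $1/18$. These are asymptotic statements: the radius in \eqref{eq:cs} is conservative, and $\mathcal C_T$ would be uninformative for five years of weekly data.

\section*{Appendix: Proofs of statements (A), (B), (C)}

We write $X_{a:b}=(X_a,\dots,X_b)$ and $\E(G;D)=\E(G1_D)$. Thinning with probability $r=1-s$ replaces each argument $\sigma$ of a generating function by $s+r\sigma$. Hence it is injective on laws, and $K_uK_v=K_{uv}$. In particular a process is i.i.d.\ if and only if its thinning is. Also, if $q\circ X$ and $q'\circ X'$ have the same law and $q\le q'$, then $X'$ has the law of $(q/q')\circ X$.

A law $\mu$ on $\N^n$ is $p$-Markov if and only if all the \emph{minors}
\begin{equation}
\mu(a,w,b)\,\mu(a',w,b')-\mu(a,w,b')\,\mu(a',w,b) \label{eq:minor}
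\end{equation}
vanish. Here $w$ occupies $p$ consecutive coordinates, and $a,a'$ and $b,b'$ fill those to its left and right.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $Z=r\circ X$, and let $I,J,F$ be disjoint finite sets of times. If $Z_I$ and $Z_F$ are independent given $Z_J$, then so are $Z_I$ and $X_F$.}

\smallskip\noindent\emph{Proof.} Given $(Z_I,Z_J)$, the vector $Z_F$ is still the $r$-thinning of $X_F$. Its conditional law does not depend on $Z_I$. By injectivity, neither does that of $X_F$. \hfill$\square$

\subsection*{Statement (A)}

\textbf{Reduction to an interval of thinnings.} Let $E=\{m:\Pr(Y_0\ge m)>0\}$. The latent laws belonging to $Q_p\cap[\delta,1]$ are tight, because
\[
\Pr(Y_0\ge m)\ge\Pr(X_0\ge M)\Pr(\text{Bin}(M,\delta)\ge m).
\]
Their limits are $p$-Markov by \eqref{eq:minor}, so $Q_p\cap[\delta,1]$ is compact. Suppose it is infinite, and let $X$ be the latent chain of its smallest element. Then $(1-s)\circ X$ is $p$-Markov for infinitely many $s\in[0,1-\delta]$.

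Put $\psi_{m,s}(x)=(d/ds)^ms^x$, which is bounded in $x$, locally uniformly in $|s|<1$. For a word $w$ placed at consecutive times, put $[w]_s=\prod_t\psi_{w_t,s}(X_t)$. Then
\begin{equation}
\Pr\big((1-s)\circ X=w\text{ at these times}\mid X\big)=\frac{(1-s)^{|w|}}{\prod_tw_t!}\,[w]_s. \label{eq:bracket}
\end{equation}
The function $\E[w]_s$ is analytic in $|s|<1$. By \eqref{eq:runs} it is positive on $(0,1)$ for all words over $E$. The identity theorem, applied to the minors, shows that $(1-s)\circ X$ is $p$-Markov for every $s\in(0,1)$.

Let $k$ be the least integer such that all these thinnings are $k$-Markov. Since $Y$ is not i.i.d., $k\ge1$. One of the thinnings has order exactly $k$. So there are $w\in E^{k-1}$ and $a,a',b,b'\in E$ such that, for some $s$, neither of
\[
U_m(s)=\frac{\E[a',w,m]_s}{\E[a,w,m]_s},\qquad V_m(s)=\frac{\E[m,w,b']_s}{\E[m,w,b]_s}
\]
is constant in $m\in E$. Let $i'$ be the least index with $U_{i'}\not\equiv U_0$, and $i$ the least with $V_i\not\equiv V_0$. By analyticity we can fix $s\in(0,1)$ with $U_{i'}(s)\ne U_0(s)$ and $V_i(s)\ne V_0(s)$.

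\medskip\noindent\textbf{Thinning past and future at different levels.} Place $(a,w)$ and $(a',w)$ at times $-k,\dots,-1$. For $v\in(0,1)$ let $G_v=[w,b']_v-V_0(v)[w,b]_v$, placed at times $1,\dots,k$. Define
\[
f_v(\sigma)=\E\big([a,w]_s\,\sigma^{X_0}G_v\big),\qquad g_v(\sigma)=\E\big([a',w]_s\,\sigma^{X_0}G_v\big).
\]
Their $\sigma$-derivatives are jointly continuous in $(v,\sigma)\in(0,1)^2$. Lemma 1 for $(1-s)\circ X$, with $I=\{-k\}$ and $J=\{-k+1,\dots,0\}$, gives
\begin{equation}
g_v^{(m)}(s)=U_m(s)f_v^{(m)}(s),\qquad m\in E. \label{eq:left}
\end{equation}
Lemma 1 for $(1-v)\circ X$, with $I=\{k\}$ and $J=\{0,\dots,k-1\}$, gives
\[
f_v^{(m)}(v)=\{V_m(v)-V_0(v)\}\,\E\big([a,w]_s[m,w,b]_v\big),
\]
and likewise for $g_v$ with $a'$ in place of $a$. So the derivatives of $f_v$ and $g_v$ of order below $i$ vanish at $v$, while $f_s^{(i)}(s)\ne0$.

Let $m\le i$ and let $v\ne s$ be close to $s$. By \eqref{eq:left} and Taylor's theorem at $v$, there are $\xi,\xi'$ between $s$ and $v$ such that
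\[
U_m(s)=\frac{g_v^{(m)}(s)}{f_v^{(m)}(s)}=\frac{g_v^{(i)}(\xi')}{f_v^{(i)}(\xi)}\ \longrightarrow\ \frac{g_s^{(i)}(s)}{f_s^{(i)}(s)}=U_i(s)\qquad(v\to s).
\]
Hence $U_0(s)=\dots=U_i(s)$, and so $i'>i$. The same argument with time reversed gives $i>i'$. This contradiction proves that $Q_p\cap[\delta,1]$ is finite.

\medskip\noindent\textbf{Bounded counts.} Let $E=\{0,\dots,S\}$ and $Q\neq\emptyset$. Every $u\in Q$ satisfies $u\ge\E Y_0/S$, so it suffices to bound the orders. We use the standard linear representation of such processes, cf.\ \cite{H}.

The matrix of probabilities of concatenations of two words has finite rank for a chain of finite order. This rank $d$ is the same for all latent chains, since thinning acts invertibly on each letter. Each latent chain thus has a minimal representation $\Pr(X_{1:n}=x)=\pi M_{x_1}\cdots M_{x_n}\tau$ by $d\times d$ matrices. By minimality and \eqref{eq:minor}, it is $p$-Markov exactly when all products of $p$ matrices $M_x$ have rank at most one. Equivalently, all products of $p$ exterior squares $\wedge^2M_x$ vanish.

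The span of the images of these products decreases with $p$, and it stays constant once it fails to decrease. If it reaches zero, it therefore does so within $\binom d2$ steps. Hence $Q=Q_{\binom d2}$, which is finite.

\medskip\noindent\textbf{Every finite set occurs.} Given $q_1<\dots<q_S$, put $s_i=1-q_1/q_i$ and $D(\sigma)=\prod_i(\sigma-s_i)$, so that $D(0)=0$. Let $F_0$ be the generating function of the uniform law on $\{0,\dots,S\}$. Let $F_1=(F_0+\eta D)/(1+\eta D(1))$, with $\eta>0$ so small that all coefficients are positive. Let $X$ be the stationary chain that moves according to $F_0$ from state $0$ and according to $F_1$ from all other states. Put $Y=q_1\circ X$.

With $\pi=(\Pr(X_0=0),\Pr(X_0>0))$,
\[
\E\prod_{t=1}^n\sigma_t^{X_t}=\pi M(\sigma_1)\cdots M(\sigma_n)\mathbf 1,\qquad
M(\sigma)=\begin{pmatrix}F_0(0)&F_0(\sigma)-F_0(0)\\F_1(0)&F_1(\sigma)-F_1(0)\end{pmatrix},
\]
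and $\det M$ is a non-zero multiple of $D$. A latent process for the reporting probability $u$ satisfies the same formula with $M(s+(1-s)\sigma)$ in place of $M(\sigma)$, where $s=1-q_1/u$.

If $u=q_i$, this latent process is a thinning of $X$. All Taylor coefficients of $M$ at $s_i$ have rank at most one, so it is $1$-Markov. Conversely, suppose the latent process for $u$ is $p$-Markov. Conditioning on $p$ consecutive zeros shows that $\pi M(\sigma)M(s)^pM(\sigma')\mathbf 1$ is a function of $\sigma$ times a function of $\sigma'$. The vectors $\pi M(\sigma)$ span $\mathbb R^2$, as do the vectors $M(\sigma')\mathbf 1$. Hence $\det M(s)=0$, and $Q=\{q_1,\dots,q_S\}$. \hfill$\square$

\subsection*{Statement (B)}

Part 1 follows from the next lemma. It is stated for a finite window because (C) needs that form.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $X$ be a positive stationary chain of order $k\ge1$ satisfying (i). Let $0<r<1$ and $p\ge0$, and consider only the times $-p,\dots,k$.}
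\begin{enumerate}
\item[(a)] \emph{The vector $Z=r\circ X$ is not $p$-Markov.}
\item[(b)] \emph{If (iii) holds and $X=r\circ Z$, then $Z$ is not $p$-Markov.}
\end{enumerate}

\noindent\emph{Proof.} Suppose otherwise, and let $\ell\le p$ be the order of $Z$ on this window. By injectivity, $\ell\ge1$ and the law of $Z$ is shift invariant within the window. We show that $Z_{-\ell}$ and $Z_0$ are independent given the values between them. Then $Z$ is $(\ell-1)$-Markov, a contradiction.

Put $s=1-r$ and $O=\{X_1=\dots=X_{k-1}=0\}$. Fix $a\in E$ and an event $W=\{Z_{-\ell+1:-1}=w\}$ of positive probability. Write $e_m=\Pr(Z_{-\ell}=a\mid W,Z_0=m)$ wherever this is defined. We must show that $e_m$ is constant.

(a) Let $G=(1\{Z_{-\ell}=a\}-e_0)1_W$ and $\gamma(x)=\E(G;X_0=x,O)$. By Lemma 1, $Z_{-\ell}$ is independent of $X_{1:k}$ given $Z_{-\ell+1:0}$. With the Markov property of $X$ this gives
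\[
0=\E(G;Z_0=0,O,X_k=b)=\sum_xs^x\gamma(x)P_x(b)\qquad\text{for all }b.
\]
By (i), $\gamma=0$. Therefore, for $m\in E$,
\[
0=\sum_xK_r(m\mid x)\gamma(x)=\E(G;Z_0=m,O)=(e_m-e_0)\Pr(W,Z_0=m,O).
\]
The last probability is positive because $X$ is positive. So $e_m=e_0$.

(b) Let $\bar e=\Pr(Z_{-\ell}=a\mid W,X_0=0,O)$ and $G=(1\{Z_{-\ell}=a\}-\bar e)1_W$. Put $c(m)=s^m(e_m-\bar e)$ where $e_m$ is defined, and $c(m)=0$ elsewhere. By Lemma 1 with the roles of $X$ and $Z$ exchanged, $X_k$ is independent of $Z_{-\ell:-1}$ given $X_{0:k-1}$. With the Markov property of $Z$ this gives
\[
0=\E(G;X_0=0,O,X_k=b)=\E(c(Z_0);W,O,X_k=b).
\]
Define $d(y)=\sum_mK_{1/r}(m\mid y)c(m)$. Then $|d(y)|\le(2/r)^y$ and $c(m)=\sum_{y\le m}K_r(y\mid m)d(y)$. By (iii), $d(X_0)$ is integrable, so
\[
0=\E(d(X_0);W,O,X_k=b)=\sum_yd(y)\Pr(W,X_0=y,O)\,P_y(b)\qquad\text{for all }b.
\]
By (i), $d(y)=0$ whenever $\Pr(W,X_0=y,O)>0$. If $e_m$ is defined, this covers all $y\le m$, because $r<1$. So $c(m)=0$ and $e_m=\bar e$. \hfill$\square$

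\medskip\noindent\textbf{Part 2.} Suppose that $X$ and $Z=r\circ X$ both belong to the class, with orders $k$ and $\ell$, and that $s=1-r>0$. By Lemma 2(a), $X$ does not satisfy (i), so it satisfies (ii). Choose $\xi,\xi'\in E^k$ that differ only in the oldest coordinate and have $\theta=\theta(\xi)<\theta'=\theta(\xi')$. Fix $z\in E^{\ell-1}$ and put
\[
H_b(\sigma)=\sum_x\omega(x)\sigma^x\Pr(Z_{1:\ell}=(z,b)\mid X_{-k:-1}=\xi,X_0=x),\qquad H=\sum_bH_b .
\]
These series are unchanged if $\xi$ is replaced by $\xi'$, and they converge for $|\sigma|\le\theta'$.

The probability $\Pr(Z_{0:\ell}=(m,z,b)\mid X_{-k:-1}=\xi)$ equals $H_b^{(m)}(s\theta)$ times a positive factor free of $b$. Let $P'$ be the transition law of $Z$. Lemma 1 gives $H_b^{(m)}=P'(b\mid m,z)H^{(m)}$ at $s\theta$, and likewise at $s\theta'$. Expanding $H_b(s\theta')$ around $s\theta$ yields
\begin{equation}
P'(\cdot\mid0,z)=\sum_{m\in E}\kappa_mP'(\cdot\mid m,z),\qquad\kappa_m=\frac{H^{(m)}(s\theta)(s\theta'-s\theta)^m}{m!\,H(s\theta')}>0. \label{eq:mix}
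\end{equation}

For $z=(0,\dots,0)$ this shows that $Z$ does not satisfy (i). So $Z$ satisfies (ii), and $P'(b\mid m,z)/P'(b\mid0,z)=c_m\zeta_m^b$ with $c_m,\zeta_m>0$. If $|E|\ge3$, then \eqref{eq:mix} at $b=0,1,2$ gives $\sum_m\kappa_mc_m(\zeta_m-1)^2=0$. Hence $P'(\cdot\mid m,z)$ does not depend on $m$. If $|E|=2$, this is immediate from \eqref{eq:mix}. As $z$ was arbitrary, $Z$ has order below $\ell$, a contradiction. \hfill$\square$

\subsection*{Statement (C)}

\textbf{Part 1.} Let $\hat\mu$ be the empirical law of the $N$ latent windows. Given $X$, the mean of $\hat\nu$ is $K_q\hat\mu$, and disjoint windows of $Y$ are independent. So $\E\|\hat\nu-K_q\hat\mu\|_2^2\le2n/N$.

Let $\hat\mu_i$ be the marginal of $\hat\mu$ on the first $i$ coordinates. For $p\le i<n$,
\[
\hat\mu_{i+1}(x,b)-\hat\mu_i(x)P(b\mid x)=\frac1N\sum_{t=1}^N1\{X_{t:t+i-1}=x\}\big(1\{X_{t+i}=b\}-P(b\mid x)\big).
\]
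As vectors in $\ell^2$, the summands are martingale differences with mean squared norm at most one. Let $\mu_T$ be the $p$-Markov law obtained by extending $\hat\mu_p$ with the true transitions. Extension by a transition kernel does not increase the $\ell^2$ norm, so telescoping gives $(\E\|\hat\mu-\mu_T\|_2^2)^{1/2}\le nN^{-1/2}$.

Finally, $\sum_yK_q(y\mid x)=1$ and $\sum_xK_q(y\mid x)=q^{-n}$, so $K_q$ has $\ell^2$ norm at most $q^{-n/2}$. Altogether
\begin{equation}
\big(\E\|\hat\nu-K_q\mu_T\|_2^2\big)^{1/2}\le2n\,\delta^{-n/2}N^{-1/2}, \label{eq:rms}
\end{equation}
and Markov's inequality gives the claim. \hfill$\square$

\medskip
Part 2 needs two lemmas. Let $\mu_*$ be the law of $n$ consecutive values of $X$. For a law $\mu$ with all exponential moments, the entries of $K_{1-s}\mu$ are entire functions of $s$. The first lemma measures how fast thinning destroys the $p$-Markov property.

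\medskip\noindent\textbf{Lemma 3.} \emph{Under the assumptions of (C2) there is a minor $\Phi$ of the form \eqref{eq:minor} with the following properties. For every $k$-Markov law $\mu$ with all exponential moments, $\Phi(K_{1-s}\mu)$ vanishes to order at least $j$ at $s=0$. For $\mu=\mu_*$ the order is exactly $j$.}

\smallskip\noindent\emph{Proof.} Number the coordinates $0,\dots,2p$ and put $L=(j+1)k$, so that $p<L\le2p$. By (i) and positivity, the ratio $P_{m+1}(b)/P_m(b)$ is never constant in $b$. Starting from $m_0=0$, we can therefore choose $m_1,\dots,m_{j+1}$ successively so that the $2\times2$ matrices
\[
\Gamma_i=\big(P_x(b)\big)_{x\in\{m_i,m_i+1\},\ b\in\{m_{i+1},m_{i+1}+1\}},\qquad i=0,\dots,j,
\]
are non-singular. Consider the four words $y$ with $y_0\in\{m_0,m_0+1\}$, $y_L\in\{m_{j+1},m_{j+1}+1\}$, $y_{ik}=m_i$ for $1\le i\le j$, and zeros elsewhere. Let $\Phi$ be the determinant of their probabilities. It has the form \eqref{eq:minor}, since $L-1\ge p$.

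Give each coordinate its own variable $s_t$, and let $\Delta(s_0,\dots,s_{2p})$ be the corresponding determinant of the numbers $\E_\mu\prod_t\psi_{y_t,s_t}(X_t)$. By \eqref{eq:bracket}, $\Phi(K_{1-s}\mu)$ equals $\Delta(s,\dots,s)$ times a factor that is non-zero at $s=0$.

Setting $s_t=0$ forces $X_t=y_t$. If this is done at $k$ consecutive times strictly between $0$ and $L$, the Markov property gives $\Delta=0$. So every monomial of $\Delta$ contains a variable from each such run. The runs $\{(i-1)k+1,\dots,ik\}$, $1\le i\le j$, are disjoint, and so are the runs $\{ik,\dots,(i+1)k-1\}$, $1\le i\le j$. Hence every monomial has degree at least $j$, and the only possible one of degree $j$ is $s_ks_{2k}\cdots s_{jk}$.

To find its coefficient for $\mu_*$, set all other variables to zero. Terms with $X_{ik}>m_i+1$ are divisible by $s_{ik}^2$ and can be dropped. With the remaining coordinates fixed at zero, the probability of $(X_0,X_k,\dots,X_L)=(x_0,\dots,x_{j+1})$ is $\prod_{i=0}^jP_{x_i}(x_{i+1})$ times positive factors that each involve a single $x_i$. The matrix defining $\Delta$ is therefore a product of $\Gamma_0,\dots,\Gamma_j$, constant positive diagonal matrices, and the matrices $\operatorname{diag}(1,s_{ik})$. So the coefficient is a positive multiple of $\prod_i\det\Gamma_i\ne0$. \hfill$\square$

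\medskip
The second lemma inverts the thinning without any assumption on the tails of the competing law $\mu'$.

\medskip\noindent\textbf{Lemma 4.} \emph{Let $\mu,\mu'$ be probability laws on $\N^n$, let $q,u\in[\delta,1]$, and let $M\ge1$ be an integer. Put $e=\|K_u\mu'-K_q\mu\|_2$, and suppose $\tau=\sum_{|x|>M}(2/\delta)^{|x|}\mu(x)<\infty$. With $C$ depending only on $n$ and $\delta$,}
\[
\|\mu'-K_{q/u}\mu\|_\infty\le C^M(e+\tau).
\]

\noindent\emph{Proof.} Comparing the masses of $\{|y|\le M\}$ shows that $K_u\mu'$ gives mass at most $e_1=\tau+(M+1)^ne$ to $\{|y|>M\}$. Let $M'=4(M+1)/\delta$. By Chebyshev's inequality, a total above $M'$ still exceeds $M$ after thinning with probability at least $1/2$. So $\mu'(|x|>M')\le2e_1$.

Let $\bar\mu,\bar\mu'$ be the restrictions to $\{|x|\le M'\}$. Then $K_u\bar\mu'-K_q\bar\mu$ is supported on this set, and its entries are at most $4e_1$ in absolute value. For $0<c\le1/\delta$ we have $|K_c(x\mid y)|\le(2/\delta)^{|y|}$. Applying $K_{1/u}$ therefore gives
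\[
\|\bar\mu'-K_{q/u}\bar\mu\|_\infty\le4e_1(M'+1)^n(2/\delta)^{M'}.
\]
It remains to note that $\|\mu'-\bar\mu'\|_\infty\le2e_1$ and $\|K_{q/u}(\mu-\bar\mu)\|_\infty\le\tau$. \hfill$\square$

\medskip\noindent\textbf{Part 2.} Construct $\mu_T$ as in Part 1, but starting from $\hat\mu_k$. It is $k$-Markov, satisfies \eqref{eq:rms}, and has mean $\mu_*$. A positive stationary chain is ergodic, so $\mu_T\to\mu_*$ pointwise almost surely. By (iii) and dominated convergence,
\begin{equation}
\E\sum_xc^{|x|}|\mu_T(x)-\mu_*(x)|\to0\qquad\text{for every }c>0. \label{eq:conv}
\end{equation}
In particular the entries of $K_{1-s}\mu_T$ converge in probability to those of $K_{1-s}\mu_*$, uniformly for $s$ in compact subsets of $\mathbb C$.

For $u\in\mathcal C_T$ let $\mu'$ be a law as in \eqref{eq:cs}, and put $s=1-q/u$. This lies in the compact interval $\mathcal S=[1-q/\delta,1-q]$, and $|u-q|\le|s|$. Apply Lemma 4 with $\mu=\mu_T$ and $M=\lceil\eta\log T\rceil$ for a small $\eta>0$. By \eqref{eq:rms}, $e=O_P(T^{-1/2})$ uniformly in $u\in\mathcal C_T$. By (iii), $\E\tau=O(T^{-1})$. So with probability tending to one, for all $u\in\mathcal C_T$,
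\begin{equation}
\|\mu'-K_{1-s}\mu_T\|_\infty\le T^{-1/2+\varepsilon/2}. \label{eq:close}
\end{equation}

By Lemma 3, $s^{-j}\Phi(K_{1-s}\mu_T)$ is entire. By \eqref{eq:conv} and the maximum principle, it converges locally uniformly, in probability, to a function that is non-zero at $0$. So there are $c_0,s_0>0$ such that, with probability tending to one,
\[
|\Phi(K_{1-s}\mu_T)|\ge c_0|s|^j\qquad\text{for }|s|\le s_0.
\]
Since $\Phi(\mu')=0$, \eqref{eq:close} gives $|s|^j=O(T^{-1/2+\varepsilon/2})$ for all $u\in\mathcal C_T$ with $|s|\le s_0$. This implies the claimed bound for these $u$.

It remains to exclude $|s|\ge s_0$. By Lemma 2, for $s\in\mathcal S\setminus\{0\}$ the signed measure $K_{1-s}\mu_*$ has a negative entry or a non-zero minor. By compactness, some finite sum of negative parts of entries and absolute values of minors is bounded away from zero on $\{K_{1-s}\mu_*:s\in\mathcal S,|s|\ge s_0\}$. This sum vanishes at $\mu'$. By \eqref{eq:conv} and \eqref{eq:close}, with probability tending to one no $u\in\mathcal C_T$ has $|s|\ge s_0$. \hfill$\square$

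\medskip\noindent\textbf{Part 3.} We use Le Cam's two-point argument, with a Markov approximation as the second point. The accuracy of such approximations at small noise is familiar from entropy expansions for finite hidden Markov chains \cite{ZKD,HM}.

Let $Z=(1-s)\circ X$ and $u=q/(1-s)$, with $s>0$ so small that $u\le1$. Let $X'$ be the stationary $p$-Markov chain whose $p+1$ consecutive values have the same law as those of $Z$, and let $Y'=u\circ X'$. Since $Y$ has the law of $u\circ Z$, data processing and the chain rule give
\begin{equation}
\operatorname{KL}(Y_{1:T}\,\|\,Y'_{1:T})\le\operatorname{KL}(Z_{1:T}\,\|\,X'_{1:T})\le T\sup_{h>p}I_h, \label{eq:kl}
\end{equation}
where $I_h=I(Z_0;Z_{-h:-p-1}\mid Z_{-p:-1})$ is a conditional mutual information. We show that $\sup_hI_h\le s^{2j-o(1)}$ as $s\to0$.

Let $M\ge1$ and $\Omega=\{X_t\le M\text{ for }-p-k\le t\le0\}$. Condition on $\Omega$ and $Z_{-h:-1}$, and optionally also on $Z_0$. Up to time $0$, the latent process is then an inhomogeneous $k$-Markov chain. Fix $t\in\{-p,\dots,-1\}$ and all other latent values up to time $0$. Raising $X_t$ by one multiplies the thinning probability by at most $sM$. By (iv) it multiplies the product of transition probabilities by at most $C^{(k+1)(M+1)}$.

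Summing a geometric series and taking a union bound yields a constant $C_1$ with the following property, provided $\vartheta=sC_1^M\le1/2$. On any $k$ consecutive times in $\{-p,\dots,-1\}$, the conditional probability that $X=Z$ throughout is at least $1-\vartheta$, whatever the earlier latent values.

Split $\{-jk,\dots,-1\}$ into $j$ blocks of length $k$. The conditional transition kernel into each block does not depend on $Z_{-h:-p-1}$, and it puts mass at least $1-\vartheta$ on one fixed configuration. So it contracts total variation by a factor $\vartheta$. Let $B=\{X_{-k:-1}=Z_{-k:-1}\}$. Under either conditioning, the probability of $B$ is at least $1/2$, and it changes by at most $\vartheta^j$ when $Z_{-h:-p-1}$ is changed.

By Bayes' formula,
\[
\Pr(Z_0=b\mid\Omega,Z_{-h:-1})=\Pr(Z_0=b\mid B,\Omega,Z_{-h:-1})\,\frac{\Pr(B\mid\Omega,Z_{-h:-1})}{\Pr(B\mid\Omega,Z_{-h:-1},Z_0=b)}.
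\]
The first factor on the right does not depend on $Z_{-h:-p-1}$. So the left side changes by a factor $1+O(\vartheta^j)$ when these older values are changed, uniformly in $b$ and $h$. Bounding relative entropy by the $\chi^2$ divergence shows that the conditional mutual information given $\Omega$ is $O(\vartheta^{2j})$.

Let $\pi_M=\Pr(\Omega^c)$ and write $\mathrm H$ for entropy. A count variable with mean $m$ has entropy at most $1+\log(1+m)$, and $\E(Z_0\mid\Omega^c)\le\E X_0/\pi_M$ if $\pi_M>0$. The chain rule therefore gives
\[
I_h\le O(\vartheta^{2j})+\mathrm H(1_\Omega)+\pi_M\,\mathrm H(Z_0\mid\Omega^c)=O\big(\vartheta^{2j}+\sqrt{\pi_M}\big).
\]
Take $M=\lceil\eta\log(1/s)\rceil$ with $\eta>0$ small. By (iii), $\pi_M$ is smaller than every power of $s$, while $\vartheta=O(s^{1-\eta\log C_1})$. As $\eta$ is arbitrary, $\sup_hI_h\le s^{2j-o(1)}$.

Finally choose $s=q^{-1}T^{-1/(2j)-\varepsilon}$. Then $u-q\ge T^{-1/(2j)-\varepsilon}$, and the divergence in \eqref{eq:kl} tends to zero. By Pinsker's inequality, so does the total variation distance between $Y_{1:T}$ and $Y'_{1:T}$. The set $\mathcal C'_T$ contains $u$ with probability at least $1-\varrho$ under $Y'$, and hence with probability at least $1-\varrho-o(1)$ under $Y$. It therefore contains both $q$ and $u$ with probability at least $1-2\varrho-o(1)$. \hfill$\square$

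\end{document}
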